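\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\fc}{{\mathcal F}}
\newcommand{\gc}{{\mathcal G}}
\newcommand{\ac}{{\mathcal A}}
\newcommand{\tc}{{\mathcal T}}
\newcommand{\oc}{{\mathcal O}}
\newcommand{\mc}{{\mathcal M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Length, Stability and Spark of Exact Phase Retrievable Frames in $\C^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phase retrievable frame is exact if it loses this property whenever one of its vectors is deleted. We show that the lengths of exact frames in $\C^n$, $n\geq 2$, are all the integers from $\mu(n)$ to $n^2$, where $\mu(n)$ is the least length of a phase retrievable frame. The exact frames of length $m$ contain a nonempty open set precisely when $\mu(n)\leq m\leq 4n-4$. In $\R^n$ an exact frame of more than $2n-1$ vectors is never full spark. In $\C^n$ we give an explicit full spark exact frame of the maximal length $n^2$. For $n\geq 11$ we obtain full spark exact frames of every length from $\mu(n)$ to $n^2$, with at most $n-1$ exceptions.
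\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

In {\em phase retrieval} a signal has to be recovered from the magnitudes of linear measurements (see \cite{BCE06,BCMN14} for background and applications). This paper asks how many measurements such a system can have when none of them can be spared.

Let $H=\C^n$, $n\geq 2$, with $\ip{x}{y}=y^*x$. A family $\fc=(f_1,\ldots,f_m)\in H^m$ is a {\em phase retrievable frame} if the numbers $|\ip{x}{f_k}|$ determine every $x\in H$ up to a unimodular factor. We call $m$ its {\em length} and write $\mu(n)$ for the least possible length. A vector $f_k$ is {\em essential} if the other $m-1$ vectors do not form a phase retrievable frame. Following \cite{HJLS}, a phase retrievable frame is {\em exact} if all its vectors are essential. It is {\em stably exact} if there is a $\rho>0$ such that every family $(f_1',\ldots,f_m')$ with $\max_k\norm{f_k-f_k'}<\rho$ is exact. A frame is {\em full spark} if any $n$ of its vectors are linearly independent.

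Balan \cite{Bal13} proved that phase retrievability survives small perturbations. In the same paper he asked whether a real phase retrievable frame can always be thinned to one of the minimal length $2n-1$. He showed that it cannot, with an exact frame of six vectors in $\R^3$, and he credits Cahill with a similar example. We determine how far this phenomenon extends in the complex case, and when it is stable.

\begin{theorem}
\label{th1}
Let $n\geq 2$. There is an exact frame of $m$ vectors in $\C^n$ if and only if $\mu(n)\leq m\leq n^2$.
\end{theorem}

\begin{theorem}
\label{th2}
Let $n\geq 2$. There is a stably exact frame of $m$ vectors in $\C^n$ if and only if $\mu(n)\leq m\leq 4n-4$. For such $m$, every connected component of the set of phase retrievable frames contains one.
\end{theorem}

Balan's example relies on linear dependencies, and in the real case this is unavoidable. Any $2n-1$ vectors of a full spark frame for $\R^n$ are phase retrievable \cite{BCE06}, so a full spark exact frame has length $2n-1$. Our main construction shows that in the complex case the full spark condition does not lower the maximal length at all.

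\begin{theorem}
\label{th3}
There is a full spark exact frame of $m$ vectors in $\C^n$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n\geq 2$ and $m=n^2$; here the frame is an explicit Vandermonde frame;
\item[(ii)] $n\geq 11$, $\mu(n)\leq m\leq n^2$, and either $m\leq (n-1)^2$ or $m\equiv n \pmod 2$.
\end{enumerate}
\end{theorem}

For $n\geq 11$ this leaves out the $n-1$ lengths $n^2-1,n^2-3,\ldots,n^2-2n+3$. We do not know whether full spark exact frames of these lengths exist.

The earlier results closest to ours are the following.
\begin{enumerate}
\item Han, Juste, Li and Sun \cite{HJLS} settled the real case: the lengths of exact frames in $\R^n$ are the integers from $2n-1$ to $n(n+1)/2$. Their proof uses the complement property, which does not characterize phase retrieval in $\C^n$.
\item Bodmann and Hammen \cite{BH15} built a phase retrievable Vandermonde frame of $4n-4$ vectors. Conca, Edidin, Hering and Vinzant \cite{CEHV15} proved that for $m\geq 4n-4$ all families outside a proper real algebraic subset of $H^m$ are phase retrievable.
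\item One has $4n-O(\log n)\leq\mu(n)\leq 4n-4$, where the lower bound is from \cite{HMW13}. The upper bound is attained when $n-1$ is a power of two \cite{CEHV15}, but $\mu(4)=11$ \cite{Vin15,HK26} and $\mu(6)\leq 19$ \cite{Kim26}. Our proofs do not use the value of $\mu(n)$.
\item Li \cite{Li26} proved that phase retrieval fails on a nonempty open set of frames of $4n-5$ vectors.
\end{enumerate}

Section \ref{sec:max} contains the Vandermonde example. Theorem \ref{th2} is proved in section \ref{sec:stab}, by studying the boundary of the set of phase retrievable frames. Section \ref{sec:int} proves Theorem \ref{th1}. Section \ref{sec:spark} completes Theorem \ref{th3}, using the real points of complex plane curves.

\section{Notations}
\label{sec:not}

Let $Sym(H)$ be the real vector space of Hermitian $n\times n$ matrices; it has dimension $n^2$. Let $\tc$ be the set of its elements of rank two with one positive and one negative eigenvalue. This is a smooth cone of dimension $4n-4$. For $u,v\in H$ put
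\begin{equation}
\label{eq:wedge}
u\wedge v=\frac{1}{2i}(uv^*-vu^*),\quad\mbox{so that}\quad
\ip{(u\wedge v)f}{f}=\im\big(\ip{u}{f}\overline{\ip{v}{f}}\big).
\end{equation}
The matrix $u\wedge v$ is zero exactly when $u,v$ are linearly dependent over $\R$. Also $4\,u\wedge v=xx^*-yy^*$ for $x=u+iv$ and $y=u-iv$. Hence $\tc$ consists of the matrices $u\wedge v$ with $u,v$ linearly independent over $\C$.

For $\fc\in H^m$ define
\[ \ac_\fc:Sym(H)\rightarrow\R^m~~,~~(\ac_\fc(T))_k=\ip{Tf_k}{f_k}. \]
By \cite[Lemma 9]{BCMN14}, $\fc$ fails to be phase retrievable if and only if $\ker\ac_\fc$ contains a nonzero matrix of rank at most two. This matrix can be taken in $\tc$. Indeed, if it is semidefinite then some $u\neq 0$ is orthogonal to all $f_k$, and every $u\wedge v$ lies in the kernel.

Write $\Gamma^m\subset H^m$ for the set of phase retrievable frames and $N^m$ for its complement. The criterion above reads
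\begin{equation}
\label{eq:N}
N^m=\bigcup_{T\in\tc}Q_T^m~~,~~\mbox{where}~~Q_T=\{f\in H:\ip{Tf}{f}=0\}.
\end{equation}
The set $\Gamma^m$ is open \cite[Theorem 1.1]{Bal13} and semialgebraic, and it is invariant under $GL(H)$. Dimensions of semialgebraic sets are real dimensions. We use the standard facts on their boundaries, stratifications and fibers from \cite{BCR98}.

\section{Maximal case $m=n^2$}
\label{sec:max}

If $f_jf_j^*$ is a real linear combination of the other matrices $f_kf_k^*$, then deleting $f_j$ does not change $\ker\ac_\fc$. So an exact frame has at most $n^2$ vectors. We now attain this bound with a full spark frame.

For $0\leq j,k\leq n-1$ put
\begin{equation}
\label{eq:nodes}
\theta_j=\frac{(3j+1)\pi}{3n}~~,~~z_{jk}=\frac{\sin\theta_k}{\sin(\theta_j+\theta_k)}\,e^{i\theta_j}.
\end{equation}
Here $0<\theta_j<\pi$ and $\theta_j+\theta_k\neq\pi$. We call the $z_{jk}$ {\em nodes}. They are the points where $n$ equally spaced lines through $0$ meet $n$ equally spaced lines through $1$. Let
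\[ f_z=\left[\begin{array}{ccccc}1&\bar z&\bar z^2&\cdots&\bar z^{n-1}\end{array}\right]^T, \]
and identify $x\in H$ with the polynomial $x(z)=\ip{x}{f_z}$.

\begin{proposition}
\label{prop:vdm}
The vectors $f_z$, where $z$ runs over the nodes, form a full spark exact frame of length $n^2$.
\end{proposition}

\begin{remark}
Thus the moduli at the nodes determine a polynomial of degree less than $n$ up to a phase, and no node can be dropped. Two pencils of this kind were used by Orevkov and Pakovich \cite{OP} to produce lemniscates with many common points.
\end{remark}

{\bf Proof of Proposition \ref{prop:vdm}}

The addition formula for the sine gives
\[ 1-z_{jk}=\frac{\sin\theta_j}{\sin(\theta_j+\theta_k)}\,e^{-i\theta_k}. \]
So the arguments of $z_{jk}$ and $1-z_{jk}$ modulo $\pi$ determine $j$ and $k$. The nodes are therefore distinct, and the frame is full spark by the Vandermonde determinant. No node is real. For any two nodes $z,w$, the numbers $(z/w)^n$ and $((1-z)/(1-w))^n$ are real.

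For each node $w$ define two polynomials of degree $n-1$:
\[ u_w(z)=\frac{(z/w)^n-1}{z-w}~~,~~v_w(z)=\frac{\big((1-z)/(1-w)\big)^n-1}{z-w}. \]
At a node $z\neq w$ both numerators are real, so $u_w(z)\overline{v_w(z)}$ is real. At $w$ we have $u_w(w)=n/w$ and $v_w(w)=-n/(1-w)$, so
\[ \im\big(u_w(w)\overline{v_w(w)}\big)=\frac{n^2\im w}{|w(1-w)|^2}\neq 0. \]
By (\ref{eq:wedge}), $\ac_\fc(u_w\wedge v_w)$ is a nonzero multiple of the coordinate vector indexed by $w$. Hence $\ac_\fc:Sym(H)\to\R^{n^2}$ is onto. It is then injective, and the frame is phase retrievable. After $f_w$ is deleted, the nonzero matrix $u_w\wedge v_w$ lies in the kernel, so $f_w$ is essential. $\Box$

\medskip
This proves Theorem \ref{th3}(i).

\section{Stability of Exact Frames}
\label{sec:stab}

We need two lemmas. The first concerns the stability of failure.

\begin{lemma}
\label{lem:fail}
If $m\leq 4n-5$, then $N^m$ is the closure of its interior.
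\end{lemma}

\begin{remark}
That the interior is nonempty is Li's result \cite[Theorem 1.2]{Li26}, and we use the implicit function theorem as he does. Hypothesis (O) of \cite{Bal13} asks that every frame in $N^m$ be an interior point. By the lemma this holds on a dense open part of $N^m$ when $m\leq 4n-5$. By \cite{CEHV15} it holds nowhere when $m\geq 4n-4$.
\end{remark}

{\bf Proof of Lemma \ref{lem:fail}}

Fix $T\in\tc$. In suitable linear coordinates,
\begin{equation}
\label{eq:param}
Q_T=\{(t,e^{i\theta}t,w):~t\in\C,~\theta\in\R,~w\in\C^{n-2}\}.
\end{equation}
Suppose the Hermitian form with matrix $X$ vanishes on $Q_T$. Take $t=1$ and separate the terms of degree $2$, $1$ and $0$ in $w$. As $\theta$ is arbitrary, we get $X_{11}=-X_{22}$, and all other entries vanish. So this form is a real multiple of the form of $T$.

Let $E$ be the tangent space of $\tc$ at $T$; it contains $T$. The functionals $X\mapsto\ip{Xf}{f}$ on $E$, for $f\in Q_T$, have common kernel $\R T$. They therefore span a space of dimension $4n-5\geq m$, and so $\ac_\fc(E)=\R^m$ for some $\fc\in Q_T^m$. The parametrization (\ref{eq:param}) is real analytic with connected domain. Hence $\ac_\fc(E)=\R^m$ for a dense set of $\fc\in Q_T^m$.

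For such $\fc$, the implicit function theorem gives a zero of $\ac_{\fc'}$ in $\tc$ for every $\fc'$ near $\fc$. So $\fc$ is an interior point of $N^m$, and (\ref{eq:N}) finishes the proof. $\Box$

\medskip
The second lemma says that near a boundary point of $\Gamma^m$ all phase retrievable frames are exact, unless the point lies in a set of codimension at least two.

\begin{lemma}
\label{lem:bdry}
Let $m\geq\mu(n)$. Let $U_j\subset\Gamma^m$ be the set of frames whose $j$-th vector is not essential. Then
\[ \dim\big(\partial\Gamma^m\cap\overline{U_j}\big)\leq 2mn-2~~,~~1\leq j\leq m. \]
\end{lemma}

{\bf Proof of Lemma \ref{lem:bdry}}

Put $d=2mn$ and $Z=\partial\Gamma^m\cap\overline{U_j}$. Up to the order of the factors, $U_j=\Gamma^{m-1}\times H$. So $U_j$ is open, and $\partial U_j$ is invariant under translations of the $j$-th vector. Since $U_j\subset\Gamma^m$, we have $Z=\partial\Gamma^m\cap\partial U_j$. Both boundaries have dimension at most $d-1$.

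Suppose $\dim Z=d-1$. Stratify $\partial\Gamma^m\cup\partial U_j$ compatibly with $Z$, and take a stratum of dimension $d-1$ inside $Z$. It is open in this union. It contains a full spark frame, because the other families form a proper complex algebraic set, of dimension at most $d-2$. Near that frame we find an open set $W$ of full spark frames and a smooth real function $\psi$ on $W$ without critical points, such that
\[ \Sigma:=\{\psi=0\}=W\cap\partial\Gamma^m=W\cap\partial U_j\neq\emptyset \]
and the sets $\{\psi>0\}$, $\{\psi<0\}$ are connected. Each of these two sets lies inside $\Gamma^m$ or is disjoint from it, and at least one lies inside. After a change of sign we may assume
\begin{equation}
\label{eq:side}
\psi\leq 0~~\mbox{on}~~W\cap N^m.
\end{equation}

Let $\fc\in\Sigma$. Then $\fc\in N^m$, so there is a $T\in\tc$ with $\fc\in Q_T^m$; take any such $T$. Let $\nu=(\nu_1,\ldots,\nu_m)\neq 0$ be the gradient of $\psi$ at $\fc$, for the inner product $\re\ip{\cdot}{\cdot}$. We show in four steps that the normal line $\R\nu$ determines $T$ up to a real factor.

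{\em Step 1: $\sum_kf_k\nu_k^*=0$.} For every complex matrix $X$ the path $(e^{tX}f_k)_k$, $t\in\R$, stays in $N^m$. By (\ref{eq:side}), $\psi$ has a local maximum along it at $t=0$. So $\re\sum_k\ip{Xf_k}{\nu_k}=0$ for all $X$, which is the claim.

{\em Step 2: $\nu_k=\lambda_kTf_k$ with $\lambda_k\in\R$.} If $f_k$ alone moves inside $Q_T$, the frame stays in $N^m$, and again $\psi$ has a local maximum at $\fc$. When $Tf_k\neq 0$, the claim is the Lagrange multiplier rule. When $Tf_k=0$, we have $f_k+tq\in Q_T$ for all $q\in Q_T$ and $t\in\R$. Then $\re\ip{q}{\nu_k}=0$ on $Q_T$. Since $Q_T$ spans $H$ over $\R$, we get $\nu_k=0$. In both cases $\ip{f_k}{\nu_k}=0$.

{\em Step 3: the nonzero $\nu_k$ span at least three distinct complex lines.} Suppose they span only one or two. Let $\C u$ be one of these, and let $K$ be the set of $k$ with $0\neq\nu_k\in\C u$. Choose $w$ with $\ip{w}{u}\neq 0$, orthogonal to the other line if there is one. Step 1 gives the nontrivial relation
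\[ \sum_{k\in K}\ip{w}{\nu_k}f_k=0. \]
By Step 2 these $f_k$ lie in the hyperplane $u^\perp$. But the vectors of a full spark frame that lie in a hyperplane are linearly independent, a contradiction.

{\em Step 4.} By Steps 2 and 3, the two-dimensional range $R$ of $T$ is the span of the $\nu_k$. The restriction $T_R$ of $T$ to $R$ is invertible, and
\[ \ip{T_R^{-1}\nu_k}{\nu_k}=\lambda_k\ip{f_k}{\nu_k}=0. \]
A nonzero Hermitian form on $\C^2$ is determined up to a real factor by three distinct null lines, as one sees by taking them to be $\C e_1$, $\C e_2$ and $\C(e_1+e_2)$. Hence $\R\nu$ determines $T$ up to a real factor.

Now replace $f_j$ by $f_j+q$, with $q\in H$ small. This translation preserves $\partial U_j$. So the new frame lies in $\Sigma$, and $\Sigma$ has the same normal line there. By the four steps, any matrix in $\tc$ that annihilates the new frame is a multiple of $T$. Thus $\ip{T(f_j+q)}{f_j+q}=0$ for all small $q$. This forces $T=0$, a contradiction. $\Box$

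\medskip
{\bf Proof of Theorem \ref{th2}}

If $m>4n-4$, then by \cite{CEHV15} the frames whose first $4n-4$ vectors are phase retrievable are dense. So no frame is stably exact. If $m<\mu(n)$ there is nothing to prove.

Let $\mu(n)\leq m\leq 4n-4$, and let $\Omega$ be a connected component of $\Gamma^m$. It is open and semialgebraic, and $\partial\Omega\subset\partial\Gamma^m$. We claim that $\dim\partial\Omega\geq 2mn-1$.

If $\Omega$ is not dense, then $\partial\Omega$ disconnects $H^m$, which a closed semialgebraic set of codimension at least two cannot do. If $\Omega$ is dense, then $m=4n-4$ by Lemma \ref{lem:fail}, and $\partial\Omega\supset N^m$. Project $N^m$ onto the first $m-1$ vectors. Over each point of $N^{m-1}$ the fiber contains some $Q_T$, which has dimension $2n-1$. Since $N^{m-1}$ has interior points by Lemma \ref{lem:fail}, the claim follows.

By Lemma \ref{lem:bdry}, some point of $\partial\Omega$ has an open neighborhood disjoint from $U_1,\ldots,U_m$. Its intersection with $\Omega$ is a nonempty open set of exact frames. $\Box$

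\section{Exact Frames of Intermediate Length}
\label{sec:int}

For lengths above $4n-4$ we start from a frame in a smaller space and append generic coordinates. The next lemma is a dimension count of the kind used in \cite{BCE06,CEHV15}.

\begin{lemma}
\label{lem:lift}
Let $2\leq r<n$ and $m\geq 4n-4$. Let $\gc=(g_1,\ldots,g_m)$ be a phase retrievable frame for $\C^r$. Put $f_k=(g_k,w_k)\in\C^n$, where $w_k\in\C^{n-r}$.
\begin{enumerate}
\item[(i)] Assume that for $1\leq e\leq r$ and every $e$-dimensional subspace $E\subset\C^r$, at least $2n+2e-3$ of the $g_k$ lie outside $E^\perp$. Then $\fc=(f_1,\ldots,f_m)$ is phase retrievable for a dense open set of $(w_1,\ldots,w_m)$.
\item[(ii)] If $\gc$ is full spark and exact, then so is $\fc$ for a dense open set of $(w_1,\ldots,w_m)$.
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma \ref{lem:lift}}

(i) Consider the pairs $(T,w)$ with $T\in\tc$, $\norm{T}=1$ and $\ip{Tf_k}{f_k}=0$ for all $k$. It suffices to show that they form a set of dimension less than $D=2m(n-r)$. For fixed $T$, the $k$-th equation involves only $w_k$. Each equation that is not constant in $w_k$ thus lowers the dimension of the fiber by at least one.

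Write $T=u\wedge v$, and let $u'',v''$ be the last $n-r$ coordinates of $u,v$. If the block $u''\wedge v''$ is nonzero, all $m$ equations are nonconstant. These pairs have dimension at most $(4n-5)+D-m<D$.

Otherwise $u'',v''$ are dependent over $\R$. Replacing $u,v$ by suitable real combinations, we may assume $u''=0$, that is $u\in\C^r$. If also $v''=0$, there is no solution $w$, because $\gc$ is phase retrievable. If $v''\neq 0$, then by (\ref{eq:wedge}) the $k$-th equation is nonconstant for every $k$ in
\[ K=\{k:\ip{u}{g_k}\neq 0\}. \]
Fix $K$. Let $E\subset\C^r$ be the orthogonal complement of $\{g_k:k\notin K\}$, and let $e=\dim E$. Then $u\in E$, and $|K|\geq 2n+2e-3$ by assumption. The line $\C u$ depends on $2e-2$ real parameters. Given this line, $T$ lies on the unit sphere of the real space $u\wedge H$, a sphere of dimension $2n-2$. These pairs therefore have dimension at most $(2n+2e-4)+D-|K|<D$.

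(ii) Since $\gc$ is full spark, $E^\perp$ contains at most $r-e$ of its vectors. As $r+e\leq 2n-2$, we have $m-r+e\geq 2n+2e-3$, so (i) applies. Any $n$ of the $g_k$ span $\C^r$, so each $n\times n$ minor of $\fc$ is a nonzero polynomial in $w$. Finally, $\ip{(x,0)}{f_k}=\ip{x}{g_k}$ for $x\in\C^r$. Hence $f_k$ is essential whenever $g_k$ is. $\Box$

\medskip
We say that a phase retrievable frame for $\C^n$ has {\em property (P)} if each of its vectors is nonzero in some coordinate in which exactly $2n-1$ frame vectors are nonzero.

\begin{lemma}
\label{lem:P}
A frame with property (P) is exact. Such a frame exists whenever $n\geq 3$ and $4n-3\leq m\leq n^2$.
\end{lemma}

\begin{remark}
Forcing exactness by counting the nonzero entries of a coordinate is the idea of \cite{HJLS}, where the count is $n$. Case 1 below is the complex version of their first inductive step.
\end{remark}

{\bf Proof of Lemma \ref{lem:P}}

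Let $e_1,\ldots,e_n$ be the standard basis. After one vector is deleted from a frame with property (P), some $e_j$ has only $2n-2$ nonzero frame coefficients. The condition that $e_j\wedge v$ lie in the kernel is then a system of $2n-2$ real linear equations in $v\in H$. It has a solution $v\notin\R e_j$, and for this solution $e_j\wedge v\neq 0$. So the frame is exact.

We prove existence by induction on $n$. For $n=3$ the only length is $m=9$, and we take
\begin{equation}
\label{eq:nine}
e_j~~(1\leq j\leq 3)~~,~~e_j+e_k,~e_j+ie_k~~(1\leq j<k\leq 3).
\end{equation}
These measurements determine all entries of $xx^*$, and each coordinate is nonzero in five vectors. Now let $n\geq 4$.

{\em Case 1: $6n-8\leq m\leq n^2$.} By induction there is a frame with property (P) in $\C^{n-1}\subset\C^n$ of length $m-2n+1$. Adjoin $e_n$ and the vectors $e_j+e_n$, $e_j+ie_n$ for $j<n$. The old measurements determine the upper left block of $xx^*$ of size $n-1$, and the new ones then determine its last row. Each old coordinate gains two nonzero entries, and the last coordinate has $2n-1$. So property (P) holds.

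{\em Case 2: $4n-3\leq m\leq 6n-9$.} Choose integers $b_{12},b_{13},b_{23}$ in $[2,n-1]$ with sum $6n-3-m$, and set $b_{kj}=b_{jk}$. Put
\[ a_j=2n-1-\sum_{k\neq j}b_{jk}~~,~~\mbox{so that}~~1\leq a_j\leq 2n-5. \]
Let $\gc\subset\C^3$ consist of $a_j$ copies of $e_j$ for each $j$ and, for each $j<k$, of $b_{jk}$ vectors $e_j+\zeta e_k$ with distinct nonzero values of $\zeta$ that include $1$ and $i$. Then $\gc$ has $m$ vectors and contains (\ref{eq:nine}). Each coordinate is nonzero in exactly $2n-1$ of its vectors.

We check the hypothesis of Lemma \ref{lem:lift}(i). For $e=3$ it reads $m\geq 2n+3$, which holds. For $e=2$ the line $E^\perp$ contains at most $2n-5$ vectors, so at least $2n+2$ lie outside. For $e=1$, a coordinate plane misses exactly $2n-1$ vectors. Any other plane meets each coordinate plane in a line and contains at most one $e_j$. It therefore contains at most $\max(3,2n-4)=2n-4$ vectors, and misses at least $2n+1$.

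Lemma \ref{lem:lift}(i) now gives a phase retrievable frame for $\C^n$. Its first three coordinates show that it has property (P). $\Box$

\medskip
{\bf Proof of Theorem \ref{th1}}

The bound $m\geq\mu(n)$ holds by definition, and $m\leq n^2$ was shown in section \ref{sec:max}. Theorem \ref{th2} provides the lengths up to $4n-4$, and Lemma \ref{lem:P} provides the others. $\Box$

\section{Full Spark Exact Frames}
\label{sec:spark}

The nodes (\ref{eq:nodes}) are the parameters at which the rational plane curve
\[ z\mapsto[\,e^{-i\pi/3}z^n:e^{i\pi/3}(1-z)^n:1\,] \]
passes through real points. To obtain other lengths we use smooth curves with fewer real points.

\begin{lemma}
\label{lem:curve}
Let $2\leq r\leq m\leq r^2$ and $m\equiv r\pmod 2$. There is a smooth curve $C\subset\C\PP^2$ of degree $r$ with exactly $m$ points in $\R\PP^2$, such that the tangent line at each of them is not defined over $\R$.
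\end{lemma}

{\bf Proof of Lemma \ref{lem:curve}}

Take a real polynomial $q$ of degree $r$ with $r$ simple real roots and distinct critical values. As $c$ runs over the real regular values, the number of real solutions of $q(s)=c$ changes in steps of two. It equals $r$ at $c=0$, and is at most one for large $|c|$ of a suitable sign. So each nonnegative value among $r,r-2,\ldots$ is taken on an interval. Choose distinct regular values $c_1,\ldots,c_r$ whose counts add up to $m$, and put
\[ F(s,t)=\prod_{j=1}^r(t-c_j)+i\,(t-q(s)). \]
The projective curve $F=0$ has exactly $m$ real points, none at infinity. At each of them the differentials of $\re F$ and $\im F$ on $\R^2$ are independent, which means that the tangent line is not real. By the inverse function theorem and the compactness of $\R\PP^2$, these properties survive small changes of the complex coefficients of $F$. A generic change makes the curve smooth. $\Box$

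\begin{proposition}
\label{prop:curve}
Let $r\geq 6$, $6r-6\leq m\leq r^2$ and $m\equiv r\pmod 2$. Then $\C^r$ has a full spark exact frame of $m$ vectors.
\end{proposition}

\begin{remark}
The line bundles in the proof are those that give determinantal representations of $C$; see \cite{Bea00}. Step 2 was suggested by the biorthogonality relations for two-parameter eigenvalue problems \cite{Atk72}, and by the classical double-$N$ configurations \cite{Room38}. The proof does not rely on these works.
\end{remark}

A smooth plane curve $C$ of degree $r\geq 4$ has genus $g=(r-1)(r-2)/2$ and canonical bundle $\oc(r-3)$, and it is not hyperelliptic. Besides the Riemann--Roch theorem we use three facts.
\begin{itemize}
\item[(A)] (Clifford's theorem \cite{ACGH85}.) A line bundle $M$ with $0\leq\deg M\leq 2g-2$ has $h^0(M)\leq\frac12\deg M+1$. On a non-hyperelliptic curve the inequality is strict when $0<\deg M<2g-2$.
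\item[(B)] (\cite[Lemma 2.4]{BCD14}.) Let $k\geq 1$, and let $D$ be a nonempty finite subset of $\C\PP^2$. Suppose every curve of degree $k$ through all but one of the points of $D$ contains the remaining one. Then $|D|\geq k+2$. If moreover $|D|\leq 2k+1$, then $D$ lies on a line.
\item[(C)] (\cite[Chapter 2]{Deb01}.) The morphisms $\phi:C\to\C\PP^1$ of a given degree form a quasi-projective scheme. Its Zariski tangent space at $\phi$ is $H^0(\phi^*T_{\C\PP^1})=H^0(A^2)$, where $A=\phi^*\oc(1)$.
\end{itemize}

{\bf Proof of Proposition \ref{prop:curve}}

Let $C$ be the curve of Lemma \ref{lem:curve}, and let $S$ be its set of $m$ real points. Since $r\geq 6$, we have $g\geq 2r-2$.

\medskip
{\em Step 1: the frames.} Let $J$ be the set of classes of line bundles $L$ of degree $g-1+r$ such that
\begin{equation}
\label{eq:J}
h^0(L(-1))=0~~,~~h^0(L(-E))=0~~\mbox{for all $E\subset S$ with $|E|=r$}.
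\end{equation}
The bundles in (\ref{eq:J}) have degree $g-1$, and the effective classes of that degree form a proper subvariety of the Picard variety. So $J$ is a nonempty Zariski open set, of real dimension $2g$.

Let $L\in J$ and $V=H^0(L)$. Riemann--Roch gives $\dim V\geq r$. By (\ref{eq:J}), evaluation at any $r$ points of $S$ is injective on $V$. Hence $\dim V=r$. Identify $V$ with $\C^r$, and the fibers of $L$ over $S$ with $\C$. The evaluations $x\mapsto x(p)=\ip{x}{f_p}$, $p\in S$, then define a full spark frame $\fc_L$ of $m$ vectors.

\medskip
{\em Step 2: every vector is essential.} Let $p\in S$. The bundle $L(-1)(p)$ has degree $g$, so it has a nonzero section $\sigma$. Let $\ell_1,\ell_2$ be independent real linear forms vanishing at $p$, viewed as sections of $\oc(1)(-p)$. Then $u=\sigma\ell_1$ and $v=\sigma\ell_2$ are linearly independent elements of $V$. At any other point $q\in S$, the pair $(u(q),v(q))$ is a complex multiple of a real pair. By (\ref{eq:wedge}), $u\wedge v$ annihilates every frame vector other than $f_p$.

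\medskip
It remains to find one $L\in J$ for which $\fc_L$ is phase retrievable. Suppose $\fc_L$ is not. Then there are linearly independent $u,v\in V$ with $\im(u\bar v)=0$ on $S$. Let $B$ be the divisor of their common zeros, and let $S_0$ be the set of points of $S$ in its support. By (\ref{eq:J}), $|S_0|\leq r-1$. The quotient $\phi=u/v$ is a map $C\to\C\PP^1$ of some degree $a\geq 1$. With $A=\phi^*\oc(1)$ we have
\begin{equation}
\label{eq:data}
L=A(B)~~,~~\deg B=g-1+r-a\geq 0~~,~~\phi(S\setminus S_0)\subset\R\PP^1.
\end{equation}

\medskip
{\em Step 3: $a\geq 2r-4$.} Suppose $a\leq 2r-5$, and let $D$ be a reduced fiber of $\phi$. The linear system $|D|$ has no base points. By Riemann--Roch, a canonical section that vanishes at all but one of the points of $D$ therefore vanishes on $D$. By (B) with $k=r-3$, the set $D$ consists of at least $r-1$ collinear points. So $A=\oc(1)$, or $A=\oc(1)(-p)$ for some $p\in C$. Since $L(-1)$ has no sections, the second case holds, and $p$ is not in the support of $B$.

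Hence $\phi=\ell_1/\ell_2$ for independent complex linear forms vanishing at $p$. The real quadratic form $\im(\ell_1\overline{\ell_2})$ on $\R^3$ vanishes on $S\setminus S_0$. These are at least $m-r+1>2r$ points of the irreducible curve $C$, so the form is zero by B\'ezout's theorem. Thus $\ell_1\bar\ell_2=\bar\ell_1\ell_2$ as polynomials, where the bar conjugates the coefficients. By unique factorization, $\ell_1$ and $\ell_2$ become real after multiplication by a common scalar.

It follows that $p$ is real, so $p\in S\setminus S_0$ and $\phi(p)=[c_1:c_2]$ with $c_1,c_2$ real. Then $c_2\ell_1-c_1\ell_2$ vanishes on $C$ to order at least two at $p$. So the tangent line at $p$ is real, contrary to Lemma \ref{lem:curve}.

\medskip
{\em Step 4: a bound on sections.} Let $A$ be any line bundle of degree $a$, with $2r-4\leq a\leq g-1+r$. Put $h_1=h^0(A^2)$ and $h_2=h^0(A^2(-S))$. We claim that
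\begin{equation}
\label{eq:h}
h_1+h_2\leq 2a-2r+4.
\end{equation}
The degree of $A^2(-S)$ is $2a-m<2g-2$. So by (A) and $m\geq 6r-6$,
\begin{equation}
\label{eq:h2}
h_2=0\qquad\mbox{or}\qquad h_2\leq a-\frac m2+1\leq a-3r+4.
\end{equation}
If $a\geq g$, then $h_1=2a-g+1$ by Riemann--Roch. Both alternatives in (\ref{eq:h2}) give $h_2\leq g-2r+3$, and (\ref{eq:h}) follows.

If $a\leq g-1$, then $h_1\leq a+1$ by (A). The second alternative in (\ref{eq:h2}) gives $h_1+h_2\leq 2a-3r+5$, which implies (\ref{eq:h}). If $h_2=0$ and $a\geq 2r-3$, then (\ref{eq:h}) is immediate. If $h_2=0$ and $a=2r-4$, then $0<2a<2g-2$. The strict form of (A) gives $h_1\leq a=2a-2r+4$.

\medskip
{\em Step 5: counting dimensions.} Fix $a$ as in Step 4, and fix $S_0\subset S$ with $j=|S_0|\leq g-1+r-a$. Let $\mc$ be the semialgebraic set of maps $\phi$ of degree $a$ with $\phi(S\setminus S_0)\subset\R\PP^1$.

Let $W$ be the tangent space at $\phi$ to a smooth stratum of $\mc$. By (C), $W$ is a real subspace of $H^0(A^2)$. At each $q\in S\setminus S_0$ its elements take values in one real line, the tangent line of $\R\PP^1$ at $\phi(q)$. Hence the elements of $W\cap iW$ vanish on $S\setminus S_0$. By (\ref{eq:h}),
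\[ \dim_\R W=\dim_\C(W+iW)+\dim_\C(W\cap iW)\leq h_1+h_2+j\leq 2a-2r+4+j. \]
This bounds $\dim\mc$. The group $PGL_2(\R)$, of dimension three, acts freely on $\mc$ by composition and does not change $A$. So the classes $A$ arising from $\mc$ form a semialgebraic set of dimension at most $2a-2r+1+j$.

In (\ref{eq:data}), the effective divisor $B-S_0$ depends on $2(g-1+r-a-j)$ real parameters. The classes $L=A(B)$ with these $a$ and $S_0$ thus lie in a semialgebraic set of dimension at most
\[ (2a-2r+1+j)+2(g-1+r-a-j)=2g-1-j<2g. \]
There are finitely many choices of $a$ and $S_0$, and $\dim J=2g$. So some $L\in J$ avoids all these sets. For this $L$ the frame $\fc_L$ is phase retrievable, and by Steps 1 and 2 it is full spark and exact. $\Box$

\medskip
{\bf Proof of Theorem \ref{th3}(ii)}

If $m\leq 4n-4$, Theorem \ref{th2} gives a nonempty open set of exact frames, and this set contains full spark frames.

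Otherwise $m\geq 4n-3\geq 41$. Let $r$ be the least positive integer with $r^2\geq m$ and $r\equiv m\pmod 2$. Then $r\geq 7$. Also $r\leq n$, because either $m\equiv n$, or else $m\equiv n-1$ and $m\leq(n-1)^2$.

We check that $m\geq 6r-6$. This is clear for $r=7$. For $r=8$ the number $m$ is even, so $m\geq 42$. For $r\geq 9$ the minimality of $r$ gives $m\geq(r-2)^2+2\geq 6r-6$.

Proposition \ref{prop:curve} now yields a full spark exact frame of $m$ vectors in $\C^r$. If $r<n$, Lemma \ref{lem:lift}(ii) turns it into one in $\C^n$. $\Box$

\begin{thebibliography}{99}

\bibitem{ACGH85} E. Arbarello, M. Cornalba, P. A. Griffiths and J. Harris, {\em Geometry of Algebraic Curves I}, Springer, 1985.

\bibitem{Atk72} F. V. Atkinson, {\em Multiparameter Eigenvalue Problems}, Academic Press, 1972.

\bibitem{Bal13} R. Balan, Stability of phase retrievable frames, arXiv:1308.5465 (2013).

\bibitem{BCE06} R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, {\em Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

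\bibitem{BCMN14} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, Saving phase: injectivity and stability for phase retrieval, {\em Appl. Comput. Harmon. Anal.} 37 (2014), 106--125.

\bibitem{BCD14} F. Bastianelli, R. Cortini and P. De Poi, The gonality theorem of Noether for hypersurfaces, {\em J. Algebraic Geom.} 23 (2014), 313--339.

\bibitem{Bea00} A. Beauville, Determinantal hypersurfaces, {\em Michigan Math. J.} 48 (2000), 39--64.

\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, 1998.

\bibitem{BH15} B. G. Bodmann and N. Hammen, Stable phase retrieval with low-redundancy frames, {\em Adv. Comput. Math.} 41 (2015), 317--331.

\bibitem{CEHV15} A. Conca, D. Edidin, M. Hering and C. Vinzant, An algebraic characterization of injectivity in phase retrieval, {\em Appl. Comput. Harmon. Anal.} 38 (2015), 346--356.

\bibitem{Deb01} O. Debarre, {\em Higher-Dimensional Algebraic Geometry}, Springer, 2001.

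\bibitem{HJLS} D. Han, T. Juste, Y. Li and W. Sun, Frame phase-retrievability and exact phase-retrievable frames, arXiv:1706.07738 (2017).

\bibitem{HMW13} T. Heinosaari, L. Mazzarella and M. M. Wolf, Quantum tomography under prior information, {\em Comm. Math. Phys.} 318 (2013), 355--374.

\bibitem{HK26} M. Huang and J. Kim, Phase retrieval in $\C^4$ requires exactly eleven measurements, arXiv:2607.27719 (2026).

\bibitem{Kim26} M. Kim, Nineteen vectors and a certificate of their phase-retrieval injectivity in $\C^6$, arXiv:2608.06822 (2026).

\bibitem{Li26} Z. Li, Resolution of Vinzant's conjecture on phase retrieval injectivity, arXiv:2606.17922 (2026).

\bibitem{OP} S. Orevkov and F. Pakovich, On intersection of lemniscates of rational functions, arXiv:2309.04983 (2023).

\bibitem{Room38} T. G. Room, {\em The Geometry of Determinantal Loci}, Cambridge University Press, 1938.

\bibitem{Vin15} C. Vinzant, A small frame and a certificate of its injectivity, {\em Proc. SampTA 2015}, 197--200.

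\end{thebibliography}

\end{document}
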